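\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\alg}{\textsc{Alg}}
\newcommand{\wager}{\textsc{Wager}}
\newcommand{\drift}{\textsc{Drift}}
\newcommand{\mono}{\textsc{Mono}}

\title{On the Price of Monotone Improvement in Reinforcement Learning:\\ Never Getting Worse Can Take Exponentially Long}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every classification rule can be made monotone at little cost, so that its expected error never rises with the sample size. We ask whether the same holds in reinforcement learning, where a learner is monotone if its expected return never falls from one episode to the next. It does not. In tabular MDPs with $S\ge2$ states, $A$ actions and horizon $H$, the minimax regret of monotone algorithms over $T$ episodes is $\min\{T,\sqrt{A^HT}\}$, up to a factor polynomial in $S,A,H$ and $\log T$. More generally, we determine the optimal monotone regret, up to polynomial factors, for every transition kernel and every full-support Markov starting policy. It is governed by how well that policy covers the reachable states. The lower bound applies even to algorithms that know the kernel. The upper bound is attained by one algorithm that does not know the kernel and is exactly monotone on every MDP.
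\end{abstract}

\section{Introduction}

A basic thing to ask of a learner is that experience should not make it worse. In classification this proved hard to guarantee. \citet{dgl} conjectured that no universally consistent rule has a non-increasing error curve, and \citet{vml} posed the monotonicity of learning as an open problem. \citet{pestov} disproved the conjecture, and \citet{bousquet} showed that any classification rule can be made monotone with a vanishing loss in accuracy.

The requirement is at least as natural in reinforcement learning, where the intermediate policies are actually deployed. It is the design goal of conservative policy iteration \citep{kl} and of trust-region methods \citep{trpo}. However, the optimality guarantees for such methods assume that the important states are already visited often enough. Optimistic algorithms need no such assumption \citep{ucrl,ucbvi}, but they deliberately try policies that may be bad. This leaves the following question:
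\begin{quote}
\emph{Can a reinforcement learning algorithm explore efficiently without its expected return ever going down?}
\end{quote}

We show that it cannot, and we determine how well it can do. Suppose the first policy reaches some state with probability $\rho$. Until the rewards justify a change, a monotone learner cannot visit that state at a rate above $\rho$, even if it knows exactly how to get there. Conversely, once the first policy has revealed enough to improve on it, the learner can spend that improvement on optimistic exploration.

\subsection{Our Contributions}
We introduce a quantity $\Lambda_T(P,\mu)$ that measures how poorly a starting policy $\mu$ covers a transition kernel $P$ (Definition~\ref{def:cost}). Our results are:
\begin{itemize}
\item \textbf{A lower bound for every kernel.} Every monotone algorithm that starts from $\mu$ has regret at least $\Lambda_T(P,\mu)/48$ for some rewards on $P$ (Theorem~\ref{thm:lower}). The argument also covers algorithms that are monotone with high probability.
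\item \textbf{A matching algorithm.} For any full-support Markov $\mu$, we give an exactly monotone algorithm whose regret is within a polynomial factor of $\Lambda_T(P,\mu)$ on all MDPs simultaneously (Theorem~\ref{thm:upper}).
\item \textbf{The minimax rate.} Even with a free choice of starting policy, the optimal monotone regret is $\min\{T,\sqrt{A^HT}\}$ up to polynomial factors (Corollary~\ref{cor:minimax}). Without monotonicity it is at most $\sqrt T$ times a polynomial in $S,A,H$ and $\log T$.
\end{itemize}

\subsection{Related Work}

\paragraph{Monotone learning.}
The transformation of \citet{bousquet} handicaps the learner and lifts the handicap gradually, which pays for occasional bad updates. We borrow this idea. In their setting the data do not depend on the hypothesis in use, so the difficulty of exploration does not arise. For bandits, \citet{borgers} study rules whose expected payoff improves at every step. They show that such a rule has no expected movement when all actions are equally good. Our lower bound uses a multi-episode version of that observation, and our auxiliary algorithm \drift{} is a classical reward-proportional update. Monotonicity on average over a prior is studied by \citet{msw} and \citet{ss}.

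\paragraph{Policy improvement and undirected exploration.}
Guarantees for conservative policy iteration and policy gradients depend on a distribution mismatch coefficient \citep{kl,aklm}, and softmax policy gradient can take exponential time \citep{li}. \citet{dann} and \citet{laidlaw} describe when undirected exploration succeeds. These results concern particular algorithms or families of algorithms. We show that a dependence on coverage follows from monotonicity alone. To our knowledge, neither such a lower bound nor an exactly monotone algorithm with $\sqrt T$ regret was known for MDPs.

\paragraph{Conservative exploration.}
\citet{wu} and \citet{garcelon} require the cumulative reward to stay above a fixed fraction of a baseline's reward. Their bounds diverge as the permitted loss tends to zero. We permit no loss in expectation, and the baseline rises with the learner. The uniform last-iterate guarantee of \citet{uli} bounds the suboptimality of every played policy by a decreasing function. It still allows the return to go down.

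\section{Setting and Preliminaries}

An episodic MDP has $S$ states, $A\ge2$ actions, horizon $H$ and a fixed initial state. A \emph{triple} $z=(h,s,a)$ consists of a step, a state and an action. There are $n=SAH$ triples. A visit to $z$ produces, independently of the past, a reward in $[0,1]$ with mean $r(z)$ and a next state with law $P(\cdot\mid z)$.

\paragraph{Policies.}
Let $\Pi$ be the set of deterministic maps from pairs $(h,s)$ to actions. A \emph{policy} is a distribution $x$ on $\Pi$. To play it, we draw $\pi\sim x$ and follow $\pi$ for one episode. A Markov policy $\mu(a\mid h,s)$ is identified with the corresponding product distribution on $\Pi$. Let $d^x(z)$ be the probability that $x$ visits $z$. The value $V(x)=\sum_z d^x(z)r(z)$ is linear in $x$. We write
\[
V^\star=\max_{\pi}V(\pi),\qquad \gap(x)=V^\star-V(x),\qquad \Gamma=\max_\pi\gap(\pi).
\]

\paragraph{Algorithm and Regret.}
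An algorithm knows $S,A,H$ and the number of episodes $T$. In episode $t$ it plays a policy $X_t$, chosen from the earlier trajectories and its own randomness. Its expected return and its regret are
\[
v_t=\E[V(X_t)],\qquad R_T=\sum_{t=1}^T(V^\star-v_t).
\]
It \emph{starts from} $\mu$ if $\E[X_1]=\mu$. Every algorithm starts from some policy, which does not depend on the MDP.

\begin{definition}[Monotone algorithm]
An algorithm is \emph{monotone} if $v_1\le v_2\le\dots\le v_T$ on every MDP.
\end{definition}

\paragraph{Coverage.}
Fix $P$ and $\mu$. Let $\rho_z=d^\mu(z)$ and $\rho^\star_z=\max_\pi d^\pi(z)$.

\begin{definition}[Coverage cost]\label{def:cost}
With the convention $1/0=\infty$, let
\[
\Lambda_T(P,\mu)=\max_z\ \rho^\star_z\,\min\Bigl\{T,\sqrt{T/\rho_z}\Bigr\},
\qquad
\kappa(P,\mu)=\max_{z:\,\rho_z^\star>0}\frac{(\rho^\star_z)^2}{\rho_z}.
\]
\end{definition}

After $T$ episodes of $\mu$, the mean reward of $z$ is known to accuracy about $\min\{1,(T\rho_z)^{-1/2}\}$. Some policy collects that reward with probability $\rho^\star_z$. Thus $\Lambda_T/T$ is the largest improvement that one triple can hide from $\mu$. The cost $\Lambda_T$ is non-decreasing in $T$, and $\sqrt T\le\Lambda_T\le\sqrt{\kappa T}$.

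\section{Monotone algorithms are limited by their first policy}

The lower bound only needs the algorithm to stay above its initial return, and it tolerates some slack.

\begin{theorem}\label{thm:lower}
Fix a kernel $P$ and $\delta\in[0,1/8]$. Suppose that \alg{} starts from $\mu$ and satisfies $v_t\ge v_1-\delta\Gamma$ for all $t\le T$, on every MDP with kernel $P$. For each triple $z$ with $\rho_z\le\rho^\star_z/2$, there are rewards on $P$ for which
\[
R_T\ \ge\ \frac{\rho^\star_z}{48}\,\min\Bigl\{T,\sqrt{T/(\rho_z+\delta\rho^\star_z)}\Bigr\}.
\]
In particular, a monotone algorithm has $R_T\ge\Lambda_T(P,\mu)/48$ for some rewards on $P$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}, and its idea is short. Make all policies equally good, and then lower the mean reward of $z$ by an arbitrarily small amount. Any increase in the rate of visits to $z$ now lowers the return, so a monotone algorithm keeps that rate at most $\rho_z$. By continuity, it does the same when the reward is not lowered. It therefore gathers too few samples to notice when the reward is raised instead.

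The theorem has two further consequences. First, knowing $P$ does not help once $\mu$ is fixed. Second, if an algorithm's policies are all at least as good as $\mu$ with probability $1-\delta$, then it satisfies the hypothesis. Its regret can therefore be forced to grow like $\delta^{-1/2}$, until $\delta$ is as small as $\rho_z/\rho_z^\star$ or the regret is linear.

\section{Algorithm: Enforcing Monotonicity}

We now show that coverage is the only obstacle. Let $\mu$ be a Markov policy whose action probabilities are all at least $\mu_{\min}>0$, and write $\gamma=\gap(\mu)$. Our algorithm combines three devices.

\paragraph{A reserve.}
The algorithm plays $\mu$ until it can certify a much better policy. It then keeps some weight $\alpha$ on $\mu$. Each time its exploration policy changes, it lowers $\alpha$ by enough to cover the possible loss. This gives monotonicity with high probability.

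\paragraph{A fair bet.}
High probability is not enough. When $\Gamma$ is tiny, a mistaken switch may cost order $\Gamma$, whereas learning gains only order $\Gamma^2$. No fixed error probability is small enough for all MDPs.

We therefore make each switch the prize in a bet. The algorithm bets that one action is better than another, a fact it has already certified, and it settles the bet on fresh data. If it wins, it moves to the new policy. If it loses, it moves slightly \emph{away} from that policy. The stakes make the expected movement zero when the two actions tie. As a result, a mistaken switch costs only order $\Gamma^2$ in expectation.

\paragraph{A slow drift.}
With a small probability we run a different algorithm, whose return rises by order $\Gamma^2$ in every episode. This pays for the remaining loss.

\paragraph{Algorithm description.}
Set
\[
m=\mu_{\min}^{SH},\qquad L=\ln(8nT^2/m),\qquad \beta=3HS\sqrt L,\qquad J=n\bigl(2+\lceil\log_2T\rceil\bigr).
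\]
Every $\pi\in\Pi$ has probability at least $m$ under $\mu$.

Only some episodes are \emph{recorded}. Let $N_z$ count the recorded visits to $z$, and let $c_z=\max\{1,N_z\}^{-1/2}$. The recorded data define an empirical MDP $(\widehat P,\widehat r)$, filled in arbitrarily at unvisited triples. Its values and visit probabilities are $\widehat V$ and $\widehat d$. Define
\[
w(\pi)=\beta\sum_z\widehat d^{\,\pi}(z)\,c_z,\qquad W=\max_\pi w(\pi),\qquad \widehat\gamma=\max_\pi\widehat V(\pi)-\widehat V(\mu)-2W .
\]

Let $Q(z)$ be the expected return from step $h$ onwards after visiting $z=(h,s,a)$ and then following $\mu$. Let $\overline Q(z)$ be the average of these returns over the initial episodes of $\mu$, which we call the \emph{warm-up}. Two triples $z=(h,s,a)$ and $z'=(h,s,a')$ form a \emph{witness} if
\[
N:=\min\{N_z,N_{z'}\}\ge1\qquad\text{and}\qquad \overline Q(z)-\overline Q(z')\ge6H\sqrt{L/N}.
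\]

Given a witness, an episode of $\mu$ may produce a \emph{sign}. Suppose it visits $(h,s)$ and takes an action $a''\in\{a,a'\}$. We keep the episode with probability
\[
\min\{\mu(a\mid h,s),\mu(a'\mid h,s)\}\big/\mu(a''\mid h,s).
\]
If it is kept, we draw $Y\sim\mathrm{Bernoulli}(G/H)$, where $G$ is its return from step $h$ onwards. The sign is $2Y-1$ if $a''=a$, and $1-2Y$ if $a''=a'$.

Finally, let $p_0$ be the probability that $N$ independent fair signs sum to at least $2\sqrt{LN}$, and let $q=p_0/(1-p_0)$.

\begin{algorithm}[ht]
\caption{\wager{} (halts after $T$ episodes)}
\begin{algorithmic}[1]
\State \textbf{Warm-up.} Play and record $\mu$ until $\widehat\gamma\ge8JW$ and a witness exists.
\State Freeze $\widehat\gamma$, the witness and its count $N$. Set $y_0=\mu$ and $\alpha_0=1$.
\For{stage $j=1,2,\dots$}
\State \textbf{Plan.} Let $\pi_j$ maximize $\widehat V+w$, and set $\sigma_j=2w(\pi_j)$.
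\State Let $i\le j$ minimize $\sigma_i$. Set $b_j=\sigma_i$ and $e_j=(b_j/\sigma_j)\pi_j+(1-b_j/\sigma_j)\pi_i$.
\State Set $\alpha_j=2(J-j+1)b_j/\widehat\gamma$ and $y_j=\alpha_j\mu+(1-\alpha_j)e_j$.
\State \textbf{Bet.} Play $y_{j-1}$, unrecorded, until its $\mu$-episodes have produced $N$ signs.
\If{the signs sum to less than $2\sqrt{LN}$}
\State Play $y_{j-1}-q(y_j-y_{j-1})$ in all remaining episodes.\label{ln:lose}
\EndIf
\State \textbf{Explore.} Play and record $y_j$ until some $N_z$ reaches $\max\{1,2N_z^{(j)}\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Here $N_z^{(j)}$ is the count at the start of stage $j$. We play $y_j$ by first tossing a coin of bias $\alpha_j$ to choose between $\mu$ and $e_j$. The $\mu$-episodes are those in which the coin chooses $\mu$.

The auxiliary algorithm \drift{} draws $\pi^\circ\sim\mu$, plays it in episode~1, and observes its return $G_1$. In episode $t\ge2$ it plays $\pi^\circ$ with probability $G_1(t-1)/(HT)$, and $\mu$ otherwise.

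Our algorithm \mono{} tosses one coin at the outset. It runs \drift{} with probability $1/T$, and \wager{} otherwise.

\begin{theorem}\label{thm:upper}
\mono{} starts from $\mu$ and is monotone. On every MDP,
\[
R_T\ \le\ C\Bigl(\sqrt T+\min\{\Lambda_T,\ C\kappa/\gamma\}\Bigr)\ \le\ 2C\,\Lambda_T,
\]
where $C=O\bigl(S^5A^3H^5L^{3/2}\log^2(2T)\bigr)$ and $L=SH\ln(1/\mu_{\min})+\ln(8SAHT^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The second inequality matches Theorem~\ref{thm:lower} on every kernel. The first shows that poor coverage is a one-time cost: on a fixed MDP, $\kappa$ does not multiply $\sqrt T$.

\subsection{Choosing the first policy}

Freedom to choose $\mu$ does not remove the exponential cost.

\begin{corollary}\label{cor:minimax}
Let $S\ge2$. Every monotone algorithm has regret at least $\frac1{48}\min\{T,\sqrt{A^HT}\}$ on some MDP with deterministic transitions. With $\mu$ uniform, \mono{} has regret at most $\mathrm{poly}(S,A,H,\log T)\cdot\min\{T,\sqrt{A^HT}\}$ on every MDP.
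\end{corollary}

\begin{proof}
For a word $(a_1,\dots,a_H)$, consider the usual combination lock. The process starts in a live state and stays there at step $h$ if it plays $a_h$. Otherwise it moves to an absorbing dead state. The triple $z=(H,\text{live},a_H)$ has $\rho^\star_z=1$. Each $\pi\in\Pi$ visits this triple for exactly one of the $A^H$ words. So, whatever the starting policy, some word has $\rho_z\le A^{-H}$. Now apply Theorem~\ref{thm:lower}.

Under the uniform policy, every trajectory is at least $A^{-H}$ times as likely as under any $\pi\in\Pi$. Hence $\rho_z\ge A^{-H}\rho^\star_z$ and $\Lambda_T\le\min\{T,\sqrt{A^HT}\}$. Now apply Theorem~\ref{thm:upper}.
\end{proof}

The cost does disappear if $P$ is known \emph{before} $\mu$ is chosen. Take the uniform mixture of $n$ policies, one attaining each $\rho^\star_z$, and replace it by a Markov policy with the same visit probabilities. Then, at each step, act uniformly with probability $1/(2H)$. The resulting $\mu$ has $\mu_{\min}\ge1/(2HA)$ and $\rho_z\ge\rho_z^\star/(2n)$. Thus $\Lambda_T\le\sqrt{2nT}$.

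\section{Conclusion}
Monotonicity is nearly free in classification, but it can be exponentially expensive in reinforcement learning. Up to polynomial factors, a monotone learner pays what it costs to discover an improvement by repeating its first policy, and it need pay no more.

We have not optimized the polynomial factor in Theorem~\ref{thm:upper}. Our algorithm also uses the number of episodes $T$. The lower bound holds with or without that knowledge, and we leave open whether an algorithm without it can match $\Lambda_T$.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix $z=(h,s,a)$ with $\rho_z\le\rho^\star_z/2$, and put $\bar\rho=\rho_z+\delta\rho^\star_z\le\frac58\rho_z^\star$.

\paragraph{Instance setup.}
For $|\Delta|\le1/6$, let $M_\Delta$ have kernel $P$ and the following rewards. The reward at $z$ is $\mathrm{Bernoulli}(1/2+\Delta)$. The other rewards at step $h$ are $\mathrm{Bernoulli}(1/2)$. All remaining rewards are zero, and rewards are independent of transitions. Then $V(x)=1/2+\Delta d^x(z)$. Some policy avoids $z$, so $\Gamma=|\Delta|\rho^\star_z$. Let $u_t(\Delta)=\E_\Delta[d^{X_t}(z)]$ be the probability of visiting $z$ in episode $t$.

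\begin{claim}\label{clm:null}
$u_t(0)\le\bar\rho$ for all $t\le T$.
\end{claim}
\begin{proof}
For $\Delta<0$, the hypothesis reads $\Delta u_t(\Delta)\ge\Delta\rho_z-\delta|\Delta|\rho^\star_z$. This is $u_t(\Delta)\le\bar\rho$. There are finitely many sequences of trajectories, and the probability of each is a polynomial in $\Delta$. So $u_t$ is continuous, and we may let $\Delta\uparrow0$.
\end{proof}

Take $\Delta=\frac16\min\{1,(T\bar\rho)^{-1/2}\}$. Let $\Prob_0$ and $\Prob_\Delta$ be the laws of the whole interaction, including the algorithm's randomness. The chain rule and Claim~\ref{clm:null} give
\[
\mathrm{KL}(\Prob_0\,\|\,\Prob_\Delta)=-\tfrac12\ln(1-4\Delta^2)\sum_{t=1}^Tu_t(0)\le4\Delta^2T\bar\rho\le\tfrac19 .
\]
By Pinsker's inequality, the total variation distance is less than $1/4$. Since $d^{X_t}(z)\in[0,\rho^\star_z]$, we obtain $u_t(\Delta)\le\bar\rho+\rho^\star_z/4\le\frac78\rho^\star_z$. The regret on $M_\Delta$ is therefore at least $T\Delta\rho^\star_z/8$, which is the stated bound.

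For the last assertion, take $\delta=0$. We must check that the maximum defining $\Lambda_T$ is attained at a triple with $\rho_z\le\rho^\star_z/2$. Any other triple contributes at most $\min\{T,\sqrt{2T}\}$. The least likely first action has $\rho^\star_z=1$ and $\rho_z\le1/2$, so it contributes at least that much. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first check that \wager{} is well defined and describe its behaviour when its estimates are accurate. We then prove monotonicity and bound the regret. Throughout, let
\[
B=72J\beta^2n\sqrt L,\qquad \Theta=\min\{B\Lambda_T,\ B^2\kappa/\gamma\}+H .
\]

\begin{claim}[Validity]\label{clm:valid}
There are at most $J$ stages, and $1/T\le\alpha_j\le1/2$ for $j\ge1$. The vector in line~\ref{ln:lose} is a probability distribution.
\end{claim}
\begin{proof}
A stage is completed only when some count leaves zero or doubles. This happens at most $1+\log_2T$ times per triple, which bounds the number of stages.

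Next, $b_j\le\sigma_1\le2W$, with $W$ taken at the end of the warm-up. Hence $\alpha_j\le4JW/\widehat\gamma\le1/2$. Also $w\ge\beta/\sqrt T$ at all times and $\widehat\gamma\le H$, so $\alpha_j\ge4\beta/(H\sqrt T)\ge1/T$.

By Hoeffding's inequality, $p_0\le e^{-2L}$, so $q\le2e^{-2L}\le m/T$. Thus $y_{j-1}(\pi)\ge\alpha_{j-1}m\ge q\,y_j(\pi)$ for every $\pi$. The vector in line~\ref{ln:lose} is therefore non-negative, and it sums to one.
\end{proof}

\subsection{Clean histories}

Call a history \emph{clean} if the following have held after each of its episodes, for every $z$:
\begin{enumerate}
\item[(C1)] $|\widehat r(z)-r(z)|+H\|\widehat P(\cdot\mid z)-P(\cdot\mid z)\|_1\le\beta c_z$.
\item[(C2)] During the warm-up, $|\overline Q(z)-Q(z)|\le H\sqrt{L/N_z}$ whenever $N_z\ge1$.
\item[(C3)] After $t$ warm-up episodes, $t\rho_z/2-2L\le N_z\le2t\rho_z+2L$.
\end{enumerate}
Nothing is recorded during a bet, so cleanliness does not change while a bet is running.

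\begin{claim}\label{clm:clean}
The history ever becomes unclean with probability at most $m/(8T^3)$.
\end{claim}
\begin{proof}
If $N_z=0$, then (C1) holds because $1+2H\le\beta$. Whether an episode is recorded is decided before it starts, so the recorded outcomes at $z$ can be taken from an i.i.d.\ sequence. Consider the first $k$ terms. By Hoeffding's inequality, the reward average and all $S$ transition frequencies are within $\sqrt{L/k}$ of their means, except with probability $2(S+1)e^{-2L}$. These bounds imply (C1) when $N_z=k$.

The warm-up is a prefix of an i.i.d.\ sequence of episodes. For fixed $z$ and a fixed count, (C2) fails with probability at most $2e^{-2L}$. For fixed $z$ and $t$, the count in this sequence is binomial, with
\[
\E e^{N_z}\le e^{2t\rho_z},\qquad \E e^{-N_z}\le e^{-t\rho_z/2}.
\]
By Markov's inequality, (C3) fails with probability at most $2e^{-2L}$. A union bound gives $nT(2S+6)e^{-2L}\le m/(8T^3)$.
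\end{proof}

\begin{claim}[Estimation error]\label{clm:sim}
On a clean history, every $\pi\in\Pi$ satisfies
\[
|\widehat V(\pi)-V(\pi)|\le w(\pi)\le2\beta^2\sum_zd^\pi(z)c_z .
\]
\end{claim}
\begin{proof}
For two MDPs $M'$ and $M''$, telescoping over the steps gives the standard simulation identity
\[
V'(\pi)-V''(\pi)=\sum_{z=(h,s,a)}d'^{\,\pi}(z)\Bigl[(r'-r'')(z)+\bigl\langle (P'-P'')(\cdot\mid z),\,V''^{\,\pi}_{h+1}\bigr\rangle\Bigr].
\]
Here $V''^{\,\pi}_{h+1}\in[0,H]$ is the value from step $h+1$ onwards. Taking $M'$ empirical and $M''$ true, (C1) gives the first inequality.

Now take $P'=P$ and $P''=\widehat P$, and give both MDPs the rewards $c_z\in[0,1]$. The identity yields $\sum_z\widehat d^{\,\pi}(z)c_z\le(1+\beta)\sum_zd^\pi(z)c_z$. This gives the second inequality.
\end{proof}

In particular, during a clean warm-up,
\begin{equation}\label{eq:gamma}
\gamma-4W\le\widehat\gamma\le\gamma .
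\end{equation}
When it ends we have $\widehat\gamma\ge8JW$, and so $\widehat\gamma\le\gamma\le2\widehat\gamma$.

\begin{claim}[Length of the warm-up]\label{clm:warm}
Suppose the history is clean after $t\ge1$ episodes and the warm-up has not ended. Then $\gamma t\le B\Lambda_t$ and $\gamma(t+1)\le\Theta$.
\end{claim}
\begin{proof}
Put $k_z=\max\{1,t\rho_z\}$ and $\varepsilon=\Lambda_t/t=\max_z\rho^\star_z/\sqrt{k_z}$. If $t\rho_z\ge8L$, then (C3) gives $N_z\ge t\rho_z/4$. So in all cases
\begin{equation}\label{eq:count}
\max\{1,N_z\}\ge k_z/(8L).
\end{equation}

\emph{Case 1: $\widehat\gamma<8JW$.} By \eqref{eq:gamma}, $\gamma\le12JW$. Claim~\ref{clm:sim} and \eqref{eq:count} give $W\le6\beta^2n\sqrt L\,\varepsilon$. Hence $\gamma\le B\varepsilon$.

\emph{Case 2: there is no witness.} Consider $z=(h,s,a)$ and $z'=(h,s,a')$, and abbreviate $\mu(a')=\mu(a'\mid h,s)$. Both $k_z$ and $k_{z'}$ are at least $\mu(a')k_z$. By (C2) and \eqref{eq:count},
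\[
Q(z)-Q(z')\le8H\sqrt{\frac{L}{\max\{1,\min\{N_z,N_{z'}\}\}}}\le\frac{23HL}{\sqrt{\mu(a')k_z}} .
\]
The first inequality is trivial if one of the counts is zero.

Let $\pi^\star\in\Pi$ be optimal. At most $SH$ triples have $d^{\pi^\star}(z)>0$, and $\sum_{a'}\sqrt{\mu(a')}\le\sqrt A$. The performance difference identity \citep{kl} now gives
\[
\gamma=\sum_{z=(h,s,a)}d^{\pi^\star}(z)\sum_{a'}\mu(a')\bigl(Q(z)-Q(h,s,a')\bigr)\le SH\cdot23HL\sqrt A\,\varepsilon\le B\varepsilon .
\]

In both cases $\gamma t\le B\Lambda_t$. Since $\Lambda_t\le\sqrt{\kappa t}$, this also gives $\gamma t\le B^2\kappa/\gamma$. The last assertion follows from $\Lambda_t\le\Lambda_T$ and $\gamma\le H$.
\end{proof}

\begin{claim}[Each proposal is an improvement]\label{clm:improve}
If the history is clean at the start of stage $j$, then
\[
V(y_j)\ge V(y_{j-1})\qquad\text{and}\qquad\gap(y_j)\le\min\{2\alpha_j\gamma,\ 6Jb_j\}.
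\]
\end{claim}
\begin{proof}
For $i\le j$, Claim~\ref{clm:sim} at stage $i$ gives $V^\star\le\widehat V(\pi_i)+w(\pi_i)\le V(\pi_i)+\sigma_i$. It follows that $\gap(e_j)\le2b_j$, and hence
\begin{equation}\label{eq:gapy}
\gap(y_j)\le\alpha_j\gamma+2b_j .
\end{equation}
We also have $\alpha_{j-1}-\alpha_j\ge2b_j/\widehat\gamma$. For $j\ge2$ this follows from $b_{j-1}\ge b_j$. For $j=1$ it follows from $2b_1/\widehat\gamma\le\alpha_1\le1/2$. Since $\gamma\ge\widehat\gamma$,
\[
\gap(y_{j-1})\ge\alpha_{j-1}\gamma\ge\alpha_j\gamma+2b_j\ge\gap(y_j).
\]
Finally, $\widehat\gamma\le\gamma\le2\widehat\gamma$ implies $2b_j\le\alpha_j\gamma\le4Jb_j$. Substituting in \eqref{eq:gapy} gives both upper bounds.
\end{proof}

\subsection{Monotonicity}

Let $(z,z')$ be the frozen witness, at step $h$ and state $s$. Put
\[
\rho=\min\{\rho_z,\rho_{z'}\},\qquad\theta=\bigl(Q(z)-Q(z')\bigr)/H .
\]
By construction, a $\mu$-episode produces a sign with probability $2\rho$, and the sign is equally likely to come from either action. Its mean is therefore $\theta$.

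Modify $\mu$ at $(h,s)$ so that it plays $a$, or so that it plays $a'$. The values of these two policies differ by $H|\theta|$ times the probability of reaching $(h,s)$. That probability is at least $\rho$. Thus on \emph{every} history, clean or not,
\begin{equation}\label{eq:theta}
\rho|\theta|\le\Gamma/H .
\end{equation}
On a clean history, (C2) and the definition of a witness also give
\begin{equation}\label{eq:thetapos}
\theta\ge4\sqrt{L/N}.
\end{equation}

\begin{claim}[Losses are of second order]\label{clm:wager}
\wager{} satisfies $v_{t+1}-v_t\ge-m\Gamma^2/(4HT^2)$ for all $t<T$.
\end{claim}
\begin{proof}
The policy changes only when a bet ends. If bet $j$ ends with episode $t$, then
\[
X_{t+1}-X_t=\phi_j\,(y_j-y_{j-1}),
\]
where $\phi_j=1$ for a win and $\phi_j=-q$ for a loss.

Condition on the history $\mathcal F_j$ at the start of bet $j$. The episodes of the bet are i.i.d. So its signs are i.i.d.\ with mean $\theta$, and they are independent of the times at which they appear. Let $p_\theta$ be the probability that $N$ such signs win the bet. Then
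\[
\E\bigl[\phi_j\mathbf 1\{\text{bet $j$ ends at }t\}\mid\mathcal F_j\bigr]
=\frac{p_\theta-p_0}{1-p_0}\ \Prob(\text{bet $j$ ends at }t\mid\mathcal F_j).
\]

Suppose $\mathcal F_j$ is clean. Then $p_\theta\ge p_0$ by \eqref{eq:thetapos}, and $V(y_j)\ge V(y_{j-1})$ by Claim~\ref{clm:improve}. The bet's contribution to $v_{t+1}-v_t$ is non-negative.

Otherwise we use three bounds. Coupling the signs with fair ones gives $|p_\theta-p_0|\le N|\theta|/2$, so the ratio above is at most $T|\theta|$ in absolute value. The bet can end at $t$ only if it is running in episode $t$ and that episode produces a sign, which has conditional probability at most $2\rho$. Lastly, $|V(y_j)-V(y_{j-1})|\le\Gamma$. By \eqref{eq:theta}, the conditional contribution is at least
\[
-\frac{2T\Gamma^2}{H}\ \Prob(\text{bet $j$ is running in episode }t\mid\mathcal F_j).
\]
At most one bet is running in episode $t$. Taking expectations, summing over $j$ and applying Claim~\ref{clm:clean} gives
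\[
v_{t+1}-v_t\ge-\frac{2T\Gamma^2}{H}\cdot\frac{m}{8T^3}.\qedhere
\]
\end{proof}

\begin{claim}[Guaranteed gain]\label{clm:drift}
\drift{} satisfies $v_{t+1}-v_t\ge m\Gamma^2/(2HT)$ for all $t<T$.
\end{claim}
\begin{proof}
Since $\E[G_1\mid\pi^\circ]=V(\pi^\circ)$,
\[
v_t=V(\mu)+\frac{t-1}{HT}\,\E\bigl[G_1\bigl(V(\pi^\circ)-V(\mu)\bigr)\bigr]=V(\mu)+\frac{t-1}{HT}\operatorname{Var}V(\pi^\circ).
\]
A best and a worst policy each have probability at least $m$ under $\mu$, and their values differ by $\Gamma$. So the variance is at least $m\Gamma^2/2$.
\end{proof}

Both algorithms start from $\mu$. By Claims~\ref{clm:wager} and~\ref{clm:drift}, \mono{} satisfies
\[
v_{t+1}-v_t\ \ge\ \frac{m\Gamma^2}{2HT^2}-\frac{m\Gamma^2}{4HT^2}\ \ge\ 0 .
\]
Hence it is monotone.

\subsection{Regret}

We bound $\E\sum_t\gap(X_t)$ in four parts. The last three concern episodes of \wager{} that begin with a clean history.

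\paragraph{Rare events.}
\drift{} is run with probability $1/T$. The history becomes unclean with probability at most $1/T$. By \eqref{eq:thetapos} and Hoeffding's inequality, a bet placed on a clean history is lost with probability at most $e^{-2L}$, and $Je^{-2L}\le1/T$. Each of these three events costs at most $HT$, so together they contribute at most $3H$.

\paragraph{Warm-up.}
By Claim~\ref{clm:warm}, these episodes contribute at most $\Theta$.

\paragraph{Bets.}
Let $\tau$ be the length of the warm-up, so $\gamma\tau\le\Theta$. Returns lie in $[0,H]$, so the definition of a witness forces $N\ge36L$. By (C3) we have $N\le2\tau\rho+2L$, and hence $N\le3\tau\rho$.

Given $\mathcal F_j$, bet $j$ lasts at most $N/(2\alpha_{j-1}\rho)\le3\tau/(2\alpha_{j-1})$ episodes in expectation. Each of them has regret at most $2\alpha_{j-1}\gamma$. This holds by Claim~\ref{clm:improve} if $j\ge2$, and trivially if $j=1$. So each bet costs at most $3\gamma\tau$, and all bets together contribute at most $3J\Theta$.

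\paragraph{Exploration.}
We use the doubling argument of \citet{ucrl}. For an exploration episode $t$ in stage $j$, let $U_t$ be the sum of $c^{(j)}_z=\max\{1,N_z^{(j)}\}^{-1/2}$ over the triples that it visits. The episode plays $\pi_j$ with probability at least $b_j/(2\sigma_j)$. Claim~\ref{clm:sim} gives $\sigma_j\le4\beta^2\sum_zd^{\pi_j}(z)c_z^{(j)}$. Together with Claim~\ref{clm:improve}, this yields
\[
\E[U_t\mid\text{past}]\ \ge\ \frac{b_j}{8\beta^2}\ \ge\ \frac{\gap(y_j)}{48J\beta^2}.
\]
A visit that raises $N_z$ to $k$ in stage $j$ has $k\le\max\{1,2N_z^{(j)}\}$, so $c^{(j)}_z\le\sqrt{2/k}$. There are at most $HT$ visits in all. By Cauchy--Schwarz, every run satisfies
\[
\sum_tU_t\le\sum_z2\sqrt{2N_z}\le3\sqrt{nHT},
\]
where the $N_z$ are the final counts. Exploration therefore contributes at most $144J\beta^2\sqrt{nHT}\le2B\sqrt T$.

\medskip
Adding the four parts and using $H\le B$,
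\[
R_T\le(1+3J)\Theta+2B\sqrt T+3H\le4JB\min\{\Lambda_T,\ B\kappa/\gamma\}+9JB\sqrt T .
\]
The theorem follows with $C=9JB$, since $\sqrt T\le\Lambda_T$. \qed

\end{document}
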